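# On the Common Expressive Power of Message-Passing GNNs and the Graph Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a family of Graph Neural Networks (GNNs) can be described by the sigma-algebra it generates on the space of graphs. In this framework, due to Chen, Villar, Chen and Bruna, message passing and the adjacency spectrum are incomparable. We ask what their intersection is, that is, which functions both can express. We determine it exactly once the graphs are padded with a large regular component: it is generated by the number of nodes, the number of edges, and the numbers of walks of each length modulo 4. The main step is a theorem on spectra. Two graphs $G$ and $H$ agree on these data if and only if there are regular graphs $X$ and $Y$, of equal order and degree, such that $G\sqcup X$ and $H\sqcup Y$ are cospectral. From this we classify all additive invariants common to the two families, with values in any abelian group. In particular, a message-passing network whose output depends only on the spectrum computes a linear combination of the node and edge counts under sum readout, and a function of the average degree under mean readout.

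## 1 Introduction

Message passing and eigenvalues are two of the most widely used sources of information about a graph. Message-passing GNNs are as expressive as the one-dimensional Weisfeiler–Lehman test (1-WL) [2, 3], so they cannot tell a hexagon from two triangles. The adjacency spectrum separates this pair, but it confuses the star $K_{1,4}$ with a square plus an isolated node.

Chen, Villar, Chen and Bruna [1] attach a sigma-algebra to each family of functions on graphs and order the families by inclusion. In their diagram [1, Figure 2], 1-WL and the adjacency spectrum lie on different branches below Ring-GNN. Sigma-algebras can also be intersected, and the intersection describes the target functions that either model could approximate on its own. This suggests a question that the inclusions do not answer:

> *What do message passing and the spectrum both know about a graph?*

Both know the numbers of nodes and edges. Both also know the number of walks of each length modulo 4: message passing counts walks, and Ji, Tang, Wang and Zhang [13] proved that the spectrum determines these residues. To show that such a list is complete, one must connect any two graphs that agree on it by a chain in which each step preserves either the spectrum or the 1-WL class. This is difficult because cospectrality is an exact algebraic condition, and a given graph may admit no step of either kind.

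Some qualification is also necessary, since both families know the spectral radius, whose exact value can encode the entire spectrum (Proposition 1). We therefore allow the same extra component to be added to both graphs, which loses no information about additive invariants. We prove that the list above is then complete, that any regular graph of suitable degree and order can serve as the extra component, and that three steps always suffice.

Our contributions are the following.

- We characterize the pairs of graphs that become cospectral after adding regular graphs of equal order and degree (Theorems 1 and 2). This determines the intersection of the two sigma-algebras on padded graphs (Corollary 1).
- We find the universal additive invariant common to both families. It takes values in $\mathbb Z^2\oplus\mathcal P$, where $\mathcal P$ is the group of eventually periodic binary sequences (Theorem 3).
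- We determine the spectral quantities that message passing can express with sum or mean readout, with no assumption on depth, width or activation (Corollaries 2 and 3).

## 2 Related Work

**GNNs, the WL test and spectra.** On graphs without features, 1-WL has the same power as the Graph Isomorphism Network (GIN) [2, 3], the second-order Invariant Graph Network (2-IGN) [4], and the linear programming relaxation of isomorphism [5, 6]. Our results apply to each of these. Spectral invariants have been placed within the WL hierarchy in [9, 10, 11, 12], through inclusions and separating examples. Moreover, 1-WL corresponds to homomorphism counts from trees, and the spectrum to homomorphism counts from cycles [7, 8]. If a node and an edge are regarded as degenerate cycles, they are the only graphs on both lists. This comparison does not settle our question, as it accounts for neither the spectral radius nor the congruences.

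**Arithmetic invariants of cospectral graphs.** The closest earlier result is that of [13]: cospectral graphs have the same number of walks of each length modulo 4. It supplies the necessary condition in our characterization. Our contribution is the converse, which shows that no further additive invariant of the 1-WL class is determined by the spectrum. We know of no earlier work on the equivalence relation generated by cospectrality and 1-WL.

**Techniques.** We use the standard decomposition of the spectrum of a graph lift (see [17] for 2-lifts), the switching matrix of Godsil and McKay [14], self-dual bases of binary fields [15], and the reflection argument familiar from Witt's extension theorem. Allowing a common summand is the usual passage to a Grothendieck group.

## 3 Intersecting Two Sigma-Algebras

**Notations.** Graphs are finite, simple and undirected, and carry no features. A graph $G$ has $n(G)$ nodes, $m(G)$ edges and adjacency matrix $A_G$. We write $G\sqcup H$ for the disjoint union and $jG$ for $j$ disjoint copies of $G$. The all-ones vector is $\mathbf 1$, the indicator of a set $T$ is $\mathbf 1_T$, and the $d\times d$ all-ones matrix is $J_d$. The number of walks of length $k$ is $w_k(G)=\mathbf 1^\top A_G^k\mathbf 1$. For a square matrix $M$ let $P_M(t)=\det(I-tM)$, and let $P_G=P_{A_G}$. Then
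$$P_G(t)=1-m(G)\,t^2+O(t^3).\tag{1}$$

We write $G\sim_{\rm sp}H$ if $G$ and $H$ are cospectral, which means that $n(G)=n(H)$ and $P_G=P_H$. We write $G\sim_{\rm WL}H$ if 1-WL does not distinguish them. A partition of the nodes into cells $T_i$ is *equitable* with *quotient* $B$ if each node of $T_i$ has exactly $B_{ij}$ neighbors in $T_j$. By [5, 6], $G\sim_{\rm WL}H$ if and only if $G$ and $H$ have equitable partitions with the same cell sizes and the same quotient. In particular, regular graphs of equal order and degree are 1-WL equivalent, and 1-WL equivalent graphs have equal walk counts. Both relations are preserved by disjoint unions.

### 3.1 Shared functions

On the finite set of graphs with node set $[n]$, let $\sigma_{\rm WL}$ and $\sigma_{\rm sp}$ be the sigma-algebras whose atoms are the classes of $\sim_{\rm WL}$ and $\sim_{\rm sp}$. They are generated by GINs and by the sorted eigenvalues, respectively. A multi-layer perceptron (MLP) can interpolate any finite data. Hence a function can be approximated arbitrarily well by MLPs applied to one of these families exactly when it is measurable for the corresponding sigma-algebra.

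**Definition 1.** Let $\approx$ be the equivalence relation generated by $\sim_{\rm WL}$ and $\sim_{\rm sp}$. A function on graphs is **shared** if it is constant on the classes of $\approx$.

These classes are the atoms of $\sigma_{\rm WL}\cap\sigma_{\rm sp}$. Thus the real-valued shared functions are those that both families can approximate at every graph size.

**Proposition 1.** *The spectral radius is shared. Consequently, if the characteristic polynomial of $G$ is irreducible over $\mathbb Q$, then $G\approx H$ if and only if $G\sim_{\rm sp}H$.*

*Proof.* The spectral radius has a nonnegative eigenvector, so it equals $\lim_k w_{2k}^{1/(2k)}$ and is shared. If $G\approx H$, the two characteristic polynomials are therefore monic, of equal degree, and have a common root. If one is irreducible, they coincide. ∎

### 3.2 Stable equivalence

The information in Proposition 1 can be hidden by adding a component of larger spectral radius. We are interested in the information that no added component can hide.

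**Definition 2.** Graphs $G$ and $H$ are **stably equivalent** if $G\sqcup K\approx H\sqcup K$ for some graph $K$.

## 4 Characterizing Stable Equivalence through Walks Modulo 4

For $k\ge1$ the number $w_k$ is even. Indeed, if $x=A_G^j\mathbf 1$, then $w_{2j+1}=x^\top A_Gx$ is even, and $w_{2j}=x^\top x\equiv w_j\pmod 2$.

**Definition 3.** The **signature** of $G$ is
$$\operatorname{sig}(G)=\Big(n(G),\ m(G),\ \big(\tfrac12w_k(G)\bmod 2\big)_{k\ge2}\Big).$$

The signature is additive under disjoint union. We begin with the direction that follows from earlier work.

**Theorem 1.** *Stably equivalent graphs have the same signature.*

*Proof.* The signature is preserved by $\sim_{\rm WL}$, since walk counts are. It is preserved by $\sim_{\rm sp}$ by (1) and the congruence of [13], which also follows from Proposition 2 below. So $G\sqcup K\approx H\sqcup K$ implies $\operatorname{sig}(G)+\operatorname{sig}(K)=\operatorname{sig}(H)+\operatorname{sig}(K)$. ∎

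Our main result is a strong converse, whose proof occupies Appendix A.1.

**Theorem 2.** *For every $n$ there is a $D_0$ such that the following holds for every even $D\ge D_0$ and all $N\ge N_0(n,D)$. If $G$ and $H$ have $n$ nodes and the same signature, then there are $D$-regular graphs $X$ and $Y$ on $N$ nodes with*
$$G\sqcup X\ \sim_{\rm sp}\ H\sqcup Y.$$

It was shown in [1] that 2-IGN cannot separate regular graphs of equal order and degree. Theorem 2 says that these pairs alone can absorb every difference between two graph spectra that the signature permits.

**Corollary 1.** *Let $n,D,N$ be as in Theorem 2, and let $K$ be any $D$-regular graph on $N$ nodes. For all graphs $G,H$ on $n$ nodes,*
$$G\sqcup K\approx H\sqcup K\iff\operatorname{sig}(G)=\operatorname{sig}(H).$$
*Thus the pullback of $\sigma_{\rm WL}\cap\sigma_{\rm sp}$ under $G\mapsto G\sqcup K$ is generated by the signature, and the signature is a complete invariant of stable equivalence.*

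*Proof.* One direction is Theorem 1. For the other, Theorem 2 gives
$$G\sqcup K\ \sim_{\rm WL}\ G\sqcup X\ \sim_{\rm sp}\ H\sqcup Y\ \sim_{\rm WL}\ H\sqcup K.\qquad∎$$

**Remark 1.** The graph $H\sqcup Y$ has the spectrum of $G\sqcup X$ and the 1-WL class of $H\sqcup X$. Up to padding, the spectrum and the 1-WL class can therefore be prescribed independently, provided the signatures match.

The criterion can be checked in polynomial time, and it also has an algebraic form (Appendix A.2).

**Proposition 2.** *For graphs $G,H$ with $n$ nodes and equally many edges, the following are equivalent:*

1. $\operatorname{sig}(G)=\operatorname{sig}(H)$;
2. $w_k(G)\equiv w_k(H)\pmod 4$ *for all* $k<2n$;
3. $P_GP_H$ *is a square in* $(\mathbb Z/4\mathbb Z)[t]$.

## 5 Shared Functions under Sum and Mean Readout

### 5.1 Sum readout

A function $f$ from graphs to an abelian group is *additive* if $f(G\sqcup H)=f(G)+f(H)$. Let $\mathcal P$ be the group of eventually periodic sequences $(r_k)_{k\ge2}$ over $\mathbb F_2$. The next result is proved in Appendix B.

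**Theorem 3.** *The signatures of graphs generate $\mathbb Z^2\oplus\mathcal P$. For every abelian group $\Gamma$, the map $\varphi\mapsto\varphi\circ\operatorname{sig}$ is a bijection from the homomorphisms $\mathbb Z^2\oplus\mathcal P\to\Gamma$ to the additive shared functions with values in $\Gamma$.*

Since $2\mathcal P=0$, every homomorphism to $\mathbb R$ vanishes on $\mathcal P$.

**Corollary 2.** *The real-valued additive shared functions are exactly the functions $a\,n(G)+b\,m(G)$ with $a,b\in\mathbb R$.*

This applies to the sum of the node outputs of any message-passing network, whenever that sum depends only on the spectrum. It applies equally to a spectral sum $\sum_i\phi(\lambda_i)$ that is determined by 1-WL, for an arbitrary function $\phi:\mathbb R\to\mathbb R$.

### 5.2 Mean readout

Call a real function $f$ on nonempty graphs *intensive* if $f(jG\sqcup K)\to f(G)$ as $j\to\infty$, for all $G$ and $K$. A message-passing network followed by mean pooling and a continuous output map is intensive, and so is any uniform limit of such networks.

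**Corollary 3.** *An intensive function is shared if and only if it depends only on the average degree.*

*Proof.* The average degree is shared. Conversely, let $f$ be shared and let $G,H$ have the same average degree. The graphs $G'=2n(H)\,G$ and $H'=2n(G)\,H$ have equal node and edge counts, and their walk counts of positive length are divisible by 4. By Corollary 1, $G'\sqcup K\approx H'\sqcup K$ for some $K$. Replacing one copy at a time and reusing $K$, we get $jG'\sqcup K\approx jH'\sqcup K$ for every $j$. Letting $j\to\infty$ gives $f(G)=f(H)$. ∎

## 6 Examples

### 6.1 Graphs with four nodes and three edges

The three graphs in Table 1 have different signatures, so no two of them are stably equivalent.

| Graph | $w_2,\dots,w_6$ | $w_k/2 \bmod 2$ |
|---|---|---|
| triangle and isolated node | 12, 24, 48, 96, 192 | 0, 0, 0, 0, 0 |
| star | 12, 18, 36, 54, 108 | 0, 1, 0, 1, 0 |
| path | 10, 16, 26, 42, 68 | 1, 0, 1, 1, 0 |

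*Table 1: Walk counts and the first bits of the signature.*

### 6.2 An obstruction of order two

Let $G=K_{1,2}\sqcup K_1$ and $H=2K_2$. Since $w_2(G)=6$ and $w_2(H)=4$, no 1-WL equivalent graphs $X,Y$ make $G\sqcup X$ cospectral with $H\sqcup Y$. After doubling, the signatures agree, and 2-regular graphs on 12 nodes suffice:
$$2G\sqcup C_6\sqcup C_6\ \sim_{\rm sp}\ 2H\sqcup C_8\sqcup C_4.$$
Both sides have 20 nodes and polynomial $(1-t^2)^4(1-2t^2)^2(1-4t^2)^2$.

## 7 Conclusions

We have computed, up to padding, the intersection of two incomparable members of the taxonomy of [1]. Message passing and the spectrum share two integers and an eventually periodic sequence of bits, and every common additive invariant factors through these.

Several questions remain. First, our construction of the padding is effective but very large, and we do not know whether polynomially many nodes suffice. Second, we have not classified the relation $\approx$ without padding, which by Proposition 1 involves the arithmetic of the spectral radius. Finally, the same question can be asked for the Laplacian spectrum and for other incomparable pairs of GNN families.

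## A Proofs for Section 4

### A.1 Proof of Theorem 2

The ratios $P_X/P_Y$ with $X\sim_{\rm WL}Y$ form a subgroup $\mathcal R$ of the multiplicative group $\mathbb Q(t)^\times$, because $\sim_{\rm WL}$ is symmetric and preserved by disjoint unions. We work in the quotient
$$\mathbb Q(t)^\times\big/\langle\mathcal R,\ 1-t^2\rangle,$$
written additively. For a square integer matrix $M$, let $[M]$ be the class of $P_M$, and let $[G]=[A_G]$. Similar matrices have the same class, and $[M\oplus M']=[M]+[M']$. Zero matrices and the single edge $K_2$ have class $0$.

A *weighted graph* is a symmetric integer matrix with zero diagonal. We need one more definition and four lemmas.

**Definition 4.** A **parity partition** of a graph is a partition of its nodes into nonempty cells $T_i$, together with bits $b_{ij}$, satisfying the following. Here $2^{\nu_i}$ is the largest power of 2 dividing $|T_i|$.

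- (P1) Each $|T_i|$ is divisible by 4, and each $T_i$ spans an even number of edges.
- (P2) For every node of $T_i$, the number of its neighbors in $T_j$ has parity $b_{ij}$.
- (P3) If $\nu_i<\nu_j$ then $b_{ij}=0$, and if $\nu_i=\nu_j$ then $b_{ij}=b_{ji}$.

**Lemma 1.** *Every weighted graph $M$ satisfies $2[M]=0$. Weighted graphs that are congruent modulo 2 have the same class.*

**Lemma 2.** *If $G$ has a parity partition, then $[G]=0$.*

**Lemma 3.** *If $w_k(G)\equiv0\pmod4$ for all $k\ge0$, then $[G]=[G']$ for some graph $G'$ with a parity partition.*

**Lemma 4.** *Let $X\sim_{\rm WL}Y$. For every even $D\ge n(X)$ and all sufficiently large $N$, there are $D$-regular graphs $X',Y'$ on $N$ nodes with $P_{X'}/P_{Y'}=P_X/P_Y$.*

To deduce the theorem, let $G,H$ have $n$ nodes and the same signature. All walk counts of $G\sqcup H\sqcup 2nK_1$, including $w_0$, are divisible by 4. Lemmas 2 and 3 give $[G]+[H]=0$, so $[G]=[H]$ by Lemma 1. This means that
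$$P_G/P_H=(1-t^2)^j\,P_Y/P_X$$
for some integer $j$ and some $X\sim_{\rm WL}Y$. Since $m(G)=m(H)$ and $m(X)=m(Y)$, comparing coefficients of $t^2$ using (1) gives $j=0$. By Lemma 4 we may take $X$ and $Y$ to be $D$-regular on $N$ nodes. Then $G\sqcup X$ and $H\sqcup Y$ have the same order and the same polynomial, so they are cospectral. There are finitely many pairs $G,H$ on $n$ nodes, so $D_0$ and $N_0(n,D)$ can be chosen uniformly. ∎

#### A.1.1 Proof of Lemma 1

Fix the node set $[n]$. For an unordered pair $e$ of distinct nodes, let $E_e$ be the adjacency matrix of the single edge $e$. The weighted graphs are the matrices $M(z)=\sum_ez_eE_e$ with integer weights $z_e$.

**Lifts.** Let $F$ be a set of pairs. An *$F$-family of size $s$* is a tuple $(L_e)_{e\in F}$ of commuting symmetric $s\times s$ matrices with entries in $\{0,1\}$, each having integer eigenvalues and constant row sums $d_e$. Diagonal entries may equal 1. Simultaneous diagonalization gives its *joint spectrum*, a multiset of $s$ points of $\mathbb Z^F$.

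If $F$ contains all pairs, then $\sum_eE_e\otimes L_e$ is the adjacency matrix of a simple graph on $[n]\times[s]$, which we call the *lift*. Its class is $\sum_z[M(z)]$, summed over the joint spectrum. The sets $\{u\}\times[s]$ form an equitable partition with quotient $M(d)$. Hence this sum depends only on $s$ and the row sums $d_e$.

**Claim.** *Let $F$ be any set of pairs. Fix integer weights $y$ outside $F$, and put $g(z)=[M(z,y)]$ for $z\in\mathbb Z^F$. The sum of $g$ over the joint spectrum of an $F$-family depends only on its size and row sums.*

Take two $F$-families with the same size and row sums, and let $\Phi(y)$ be the difference of the two sums. For each $e\notin F$, choose a symmetric $0/1$ matrix $L_e$ with integer eigenvalues and constant row sums, and let it act on a tensor factor of its own. This extends both families to all pairs, with equal sizes and row sums. Therefore
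$$\sum_{y\,\in\,\prod_{e\notin F}\operatorname{spec}L_e}\Phi(y)=0,$$
where eigenvalues are counted with multiplicity.

Extend $\Phi$ multilinearly, so that each argument is a formal integer combination of symbols $\langle a\rangle$, $a\in\mathbb Z$. We have shown that $\Phi$ vanishes when every argument is the spectrum of an admissible $L_e$. The spectra of $(0)$, $J_d$ and $A_{K_{d,d}}$ are
$$\langle0\rangle,\qquad\langle d\rangle+(d-1)\langle0\rangle,\qquad\langle d\rangle+\langle-d\rangle+(2d-2)\langle0\rangle .$$
These generate all formal combinations, so $\Phi=0$. This proves the claim.

**One pair.** Let $F=\{e\}$ and $h(z)=g(z)-g(0)$, and let $d\ge1$. Comparing $J_d\oplus J_d$ with $A_{K_{d,d}}$ gives $h(-d)=h(d)$. Comparing the direct sum of $d+1$ copies of $J_d$ with that of $d$ copies of $J_{d+1}-I$ gives
$$(d+1)h(d)=d\,h(d)+d^2h(-1).$$
Hence, for all integers $z$,
$$g(z)=g(0)+z^2\delta_e(y),\qquad\text{where }\delta_e(y)=g(1)-g(0).\tag{2}$$

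**Two pairs.** Let $F=\{e,e'\}$ and $\Delta=g(1,1)-g(1,0)-g(0,1)+g(0,0)$. Compare the families $(J_d\otimes I_d,\ J_d\otimes I_d)$ and $(J_d\otimes I_d,\ I_d\otimes J_d)$. Apart from $(0,0)$, the first has the joint eigenvalue $(d,d)$ with multiplicity $d$. The second has $(d,d)$ once, and each of $(d,0)$ and $(0,d)$ with multiplicity $d-1$. The claim, followed by (2) in each variable, gives
$$0=(d-1)\big(g(d,d)-g(d,0)-g(0,d)+g(0,0)\big)=(d-1)d^4\Delta .$$
Taking $d=2$ and $d=3$ yields $16\Delta=162\Delta=0$, so $2\Delta=0$.

By (2), changing the weight of $e'$ from $0$ to $a$ changes $\delta_e$ by $a^2\Delta$. Thus $2\delta_e(y)$ does not depend on $y$, and it equals $2\delta_e(0)=2[K_2]=0$. Now (2) shows that $[M(z)]$ depends only on the parity of each weight. It also shows that $2[M(z)]$ is independent of $z$, and so equals $2[M(0)]=0$. ∎

#### A.1.2 Proof of Lemma 2

We first add even weights to make the partition exactly equitable. We then show that a suitable lift is 1-WL equivalent to two copies of one graph. Write $\deg_j(u)$ for the number of neighbors of $u$ in $T_j$.

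**Between cells.** For each unordered pair of distinct cells, name them so that $\nu_i\le\nu_j$. Let $\gamma=\gcd(|T_i|,|T_j|)$, choose a large integer $\kappa\equiv b_{ji}\pmod2$, and set
$$B_{ij}=\kappa|T_j|/\gamma,\qquad B_{ji}=\kappa|T_i|/\gamma .$$
Then $|T_i|B_{ij}=|T_j|B_{ji}$, and (P3) gives $B_{ij}\equiv b_{ij}$ and $B_{ji}\equiv b_{ji}$ modulo 2. The numbers $(B_{ij}-\deg_j(u))/2$ for $u\in T_i$, and $(B_{ji}-\deg_i(v))/2$ for $v\in T_j$, are thus two lists of nonnegative integers with equal totals. They are therefore the degrees of a bipartite multigraph between $T_i$ and $T_j$.

**Within a cell.** Choose a large $B_{ii}\equiv b_{ii}\pmod 2$. The nonnegative integers $(B_{ii}-\deg_i(u))/2$, for $u\in T_i$, sum to $|T_i|B_{ii}/2$ minus the number of edges in $T_i$. This sum is even by (P1). Since $|T_i|\ge4$ and $B_{ii}$ is large, none of these integers exceeds the sum of the others. These two conditions guarantee that they are the degrees of a loopless multigraph [16].

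Add twice the adjacency matrices of all these multigraphs to $A_G$. The result is a weighted graph $M=M(z)$ with nonnegative weights, in which each node of $T_i$ sends total weight $B_{ij}$ to $T_j$. By Lemma 1, $[M]=[G]$.

**The lift.** For each pair $e$, take $L_e=J_{z_e}$ if $z_e$ is odd, and $L_e=J_{z_e+1}-I$ if $z_e$ is even. In both cases the row sums are $z_e$, the eigenvalue $z_e$ is simple, and any other eigenvalue is an integer of even multiplicity. Let these matrices act on separate tensor factors, and add one more factor, of large odd dimension, on which they all act as the identity.

Let $s$ be the size of this family and $X$ its lift. In the joint spectrum, $z$ has odd multiplicity and every other point has even multiplicity. So $[X]=[M]$ by Lemma 1. Moreover, the cells $T_i\times[s]$ form an equitable partition of $X$ with quotient $B$.

**Halving.** The numbers $N_i=s|T_i|/2$ are even and satisfy $N_iB_{ij}=N_jB_{ji}$. As $s$ is large, they exceed all entries of $B$. Hence there is a simple graph $Y$ with an equitable partition having cell sizes $N_i$ and quotient $B$. To build it, put a $B_{ii}$-regular graph on cell $i$. For $i<j$ and $0\le a<N_i$, join node $a$ of cell $i$ to the nodes $aB_{ij}+1,\dots,(a+1)B_{ij}$ of cell $j$, taken modulo $N_j$.

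Now $X\sim_{\rm WL}Y\sqcup Y$, and so $[G]=[X]=2[Y]=0$. ∎

#### A.1.3 Proof of Lemma 3

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator, in which we take all congruences. We identify vectors over $\mathbb F_2$ with $0/1$ vectors, and extend vectors by zero when nodes are added. We repeatedly use that for a symmetric matrix $S$ over $\mathbb Z_{(2)}$, the value of $x^\top Sx$ modulo 4 depends only on $x$ modulo 2.

The plan is to conjugate by an orthogonal matrix that carries a basis for the span of the walk vectors, modulo 2, to the indicators of disjoint cells.

**Step 1: choosing a basis.** Let $V$ be the node set of $G$ and $A=A_G$. Let $\mathcal C\subseteq\mathbb F_2^V$ be the span of the vectors $A^k\mathbf 1_V$, $k\ge0$. It is $A$-invariant and contains $\mathbf 1_V$. If $x,x'$ are integer combinations of the $A^k\mathbf 1_V$, then $x^\top x'$ and $x^\top Ax$ are integer combinations of walk counts. So, for all $c,c'\in\mathcal C$,
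$$c^\top c\equiv c^\top Ac\equiv0\pmod4,\qquad c^\top c'\equiv0\pmod2.\tag{3}$$

Take a maximal chain of $A$-invariant subspaces $\mathcal C=\mathcal C_1\supset\dots\supset\mathcal C_{r+1}=0$. Each quotient $\mathcal C_\ell/\mathcal C_{\ell+1}$ is a simple $\mathbb F_2[x]$-module. It can therefore be identified with a finite field on which $A$ acts as multiplication by an element $\alpha$. Every finite field of characteristic 2 has a basis $(x_i)$ over $\mathbb F_2$ that is orthonormal for the form $\operatorname{Tr}(xy)$ [15]. In this basis, multiplication by $\alpha$ has the symmetric matrix $(\operatorname{Tr}(\alpha x_ix_j))$.

Lift these bases to a basis $c_1,\dots,c_d$ of $\mathcal C$, and let $\ell_i\ge1$ be the index of the quotient from which $c_i$ comes. Then
$$Ac_j\equiv\sum_ib_{ij}c_i\pmod 2,\qquad b_{ij}=0\ \text{ if }\ell_i<\ell_j,\qquad b_{ij}=b_{ji}\ \text{ if }\ell_i=\ell_j.\tag{4}$$

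**Step 2: moving the basis onto disjoint sets.** Add isolated nodes, consisting of disjoint sets $S_1,\dots,S_d$ with $|S_i|=2^{\ell_i+2}$ and six spare nodes. Call the enlarged node set $U$, and put $s_i=\mathbf 1_{S_i}$. Since 4 divides $|V|=w_0(G)$, we have $|U|\equiv2\pmod4$.

For a $0/1$ vector $v$ with $v^\top v\equiv2\pmod4$, the reflection
$$R_v=I-\frac{2vv^\top}{v^\top v}$$
is an orthogonal matrix over $\mathbb Z_{(2)}$. Modulo 2 it maps $x$ to $x+(v^\top x)v$, and in particular it fixes $\mathbf 1_U$.

Fix $i$. The vectors $c_1,\dots,c_d,s_1,\dots,s_d$ are linearly independent modulo 2. So there is a $0/1$ vector $v$ having odd inner product with $c_i$ and $s_i$, and even inner product with $c_j$ and $s_j$ for all $j\ne i$. By adjusting $v$ on the spare nodes we arrange that $v^\top v\equiv2\pmod4$.

Let $v'$ be the $0/1$ vector congruent to $v+c_i+s_i$. By (3),
$$v'^\top v'\equiv v^\top v+2(v^\top c_i+v^\top s_i)\equiv2\pmod4,\qquad v'^\top(c_i+v)\equiv1\pmod2 .$$
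Thus, modulo 2, $R_v$ maps $c_i$ to $c_i+v$, and $R_{v'}$ maps this to $c_i+v+v'=s_i$. Both reflections fix $c_j$ and $s_j$ modulo 2 for $j\neq i$. The product of the matrices $R_{v'}R_v$ over all $i$ is an orthogonal matrix $O$ over $\mathbb Z_{(2)}$ with
$$Oc_i\equiv s_i\quad(1\le i\le d),\qquad O\mathbf 1_U\equiv\mathbf 1_U\pmod 2.\tag{5}$$

**Step 3: removing the diagonal.** The matrix $O(A\oplus0)O^\top$ has trace zero. Its diagonal entries have the form $x^\top Ax$, so they can be written as $2y_u$ with $y_u\in\mathbb Z_{(2)}$ and $\sum_{u\in U}y_u=0$. Define
$$Z=2I_2\oplus(-J_3-I_3),\qquad R=I_6-\tfrac13J_6 .$$
The matrix $R$ is orthogonal; up to sign it is the switching matrix of [14].

The matrix $(2)\oplus Z$ has diagonal $(2,2,2,-2,-2,-2)$, row sums $(2,2,2,-4,-4,-4)$ and total sum $-6$. Hence each diagonal entry of $R\big((2)\oplus Z\big)R$ is either $2-\frac43-\frac69$ or $-2+\frac83-\frac69$, and both are zero.

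For each $u\in U$ add a set $\Lambda_u$ of five new nodes, and call the full node set $\Omega$. Put
$$\hat A=A\oplus0\oplus\bigoplus_{u\in U}y_uZ,\qquad\hat O=\hat R\,(O\oplus I),\qquad A'=\hat O\hat A\hat O^\top,$$
where $y_uZ$ acts on $\Lambda_u$ and $\hat R$ acts as $R$ on each set $\{u\}\cup\Lambda_u$. The principal submatrix of $A'$ on $\{u\}\cup\Lambda_u$ is $y_uR\big((2)\oplus Z\big)R$. So $A'$ has zero diagonal.

Choose an odd integer $q$ such that $qA'$ and all $qy_u$ are integral. Let $G'$ be the graph whose adjacency matrix is $qA'$ reduced modulo 2. By Lemma 1 and similarity,
$$[G']=[qA']=[q\hat A]=[G]+\sum_{u\in U}[qy_uZ].\tag{6}$$

**Step 4: the added blocks cancel.** For an integer $a$, let $\chi(a)$ be the class of $1-at$. If $a$ is even and $k\ge1$, the weighted graph $a(J_{k+1}-I)$ has class $0$ by Lemma 1. Its eigenvalues therefore give
$$\chi(ak)+k\chi(-a)=0.$$
The case $k=1$ gives $\chi(-a)=-\chi(a)$ for even $a$. The case $a=2$ then gives $\chi(2y)=y\chi(2)$ for every integer $y$. Lemma 1 also yields
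$$\chi(2y)+2\chi(-y)=[y(J_3-I)]=y[K_3].$$

The eigenvalues of $Z$ are $2,2,-4,-1,-1$. Therefore, for every integer $y$,
$$[yZ]=2\chi(2y)+\chi(-4y)+2\chi(-y)=y\big([K_3]-\chi(2)\big).$$
This is linear in $y$, and $\sum_uqy_u=0$. So (6) reduces to $[G']=[G]$.

**Step 5: the parity partition.** Let $T_i=\bigcup_{u\in S_i}\Lambda_u$ for $1\le i\le d$, and let $T_0$ be the rest of $\Omega$. Then $|T_i|=5\cdot2^{\ell_i+2}$ for $i\ge1$, and $|T_0|\equiv6|U|\equiv4\pmod8$. Hence
$$\nu_0=2,\qquad\nu_i=\ell_i+2\ge3\quad(i\ge1).\tag{7}$$

Let $c\in\mathcal C$ be congruent to $\mathbf 1_V+\sum_{i\ge1}c_i$, and put $c_0=c+\mathbf 1_{\Omega\setminus V}$. Then $\sum_{i\ge0}c_i\equiv\mathbf 1_\Omega\pmod 2$. Modulo 2, the matrix $R$ fixes the all-ones vector and maps the first unit vector to the sum of the other five. Together with (5), this gives
$$\hat Oc_i\equiv\mathbf 1_{T_i}\pmod2\qquad(0\le i\le d).$$

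The entries of $Z\mathbf 1$ are even and $\mathbf 1^\top Z\mathbf 1=-8$. So $\hat Ac_0\equiv Ac\pmod2$, and $c_0^\top\hat Ac_0\equiv c^\top Ac\equiv0\pmod4$. Write $Ac\equiv\sum_{i\ge1}b_{i0}c_i$, and set $b_{0j}=0$ for all $j\ge 0$. For $0\le j\le d$, we obtain from (3) and (4) that
$$A'\mathbf 1_{T_j}\equiv\hat O\hat Ac_j\equiv\sum_ib_{ij}\mathbf 1_{T_i}\pmod2,\qquad\mathbf 1_{T_j}^\top A'\mathbf 1_{T_j}\equiv c_j^\top\hat Ac_j\equiv0\pmod4 .$$

The first congruence is (P2) for $G'$. The left side of the second is twice the total weight inside $T_j$, so $T_j$ spans an even number of edges of $G'$. With (7), this gives (P1). Finally, (P3) follows from (4), (7) and $b_{0j}=0$. ∎

#### A.1.4 Proof of Lemma 4

Identify the node sets of $X$ and $Y$ so that one partition $(T_i)$ is equitable for both, with the same quotient. Let $d_i$ be the degree of the nodes in $T_i$. We make identical additions to the two graphs.

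For each $i$, add $D-d_i$ new nodes and join each of them to all of $T_i$. The old nodes now have degree $D$, and the new ones have degree at most $D$. Since $D$ is even, the total missing degree is even. Pair up its units, allowing both units of a pair to belong to the same node. For each pair, add a copy of $K_{D+1}$ with one edge $ab$ removed, and join $a$ to the first node of the pair and $b$ to the second.

The resulting graphs are simple and $D$-regular, say on $N_1$ nodes. For any $N\ge N_1+D+1$, add a $D$-regular circulant graph on $N-N_1$ nodes to obtain $X'$ and $Y'$.

Let $\mathcal L$ be the space of vectors supported on the old nodes that sum to zero on each $T_i$. By equitability it is invariant under $A_X$ and $A_Y$. Each new node is adjacent to all or none of each cell, so on $\mathcal L$ the matrices $A_{X'}$ and $A_{Y'}$ act as $A_X$ and $A_Y$. On the orthogonal complement of $\mathcal L$, the matrices $A_{X'}$ and $A_{Y'}$ agree, because $A_X$ and $A_Y$ agree on vectors that are constant on each cell. Therefore
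$$\frac{P_{X'}}{P_{Y'}}=\frac{\det(I-tA_X|_{\mathcal L})}{\det(I-tA_Y|_{\mathcal L})}=\frac{P_X}{P_Y}.\qquad∎$$

### A.2 Proof of Proposition 2

By the Cayley–Hamilton theorem for $A_G\oplus A_H$, the sequence $w_k(G)-w_k(H)$ satisfies a monic integer recurrence of order $2n$. So the first two conditions are equivalent.

Let $W_G(t)=\sum_{k\ge1}w_k(G)t^k$. We claim that for every graph $G$ there is a $Q\in\mathbb Z[t]$ with
$$P_G\,(1+W_G)\equiv Q^2\pmod4.\tag{8}$$
This is an instance of the classical congruence for the discriminant of an even form, and we include the argument.

Isolated nodes change neither $P_G$ nor $W_G$, so assume that 4 divides $n(G)$. The symmetric matrix $S=I-tA_G+\mathbf 1\mathbf 1^\top$ has all diagonal entries equal to 2. By the matrix determinant lemma,
$$\det S=P_G\,(1+n(G)+W_G)\equiv P_G\,(1+W_G)\pmod4 .$$

Expand the determinant, grouping permutations that differ only in the orientations of their cycles. Each fixed point contributes a factor 2, and so does each cycle of length at least 3. Since $n(G)$ is even, only two kinds of terms survive modulo 4:

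- products of transpositions, with coefficient $(-1)^{n(G)/2}=1$;
- one even cycle of length at least 4 together with transpositions, with coefficient $\pm2\equiv2$.

Let $Q=\sum_\mu\prod_{uv\in\mu}S_{uv}$, summed over the perfect matchings $\mu$ of the complete graph. A spanning union of doubled edges and $r$ even cycles occurs in $Q^2$ with coefficient $2^r$. So $\det S\equiv Q^2\pmod4$, which proves (8).

Applying (8) to $G\sqcup H$ gives a polynomial $Q$ with
$$P_GP_H\,(1+W_G+W_H)\equiv Q^2\pmod 4.$$
The coefficients of $W_G$ and $W_H$ are even, so the signatures agree exactly when $W_G+W_H\equiv0\pmod4$. In that case $P_GP_H\equiv Q^2$.

Conversely, suppose that $P_GP_H\equiv Q_1^2\pmod4$. Reducing modulo 2 gives $Q_1\equiv Q\pmod2$, and hence $Q_1^2\equiv Q^2\pmod4$. Thus $P_GP_H(W_G+W_H)\equiv0\pmod4$. Since $P_GP_H$ is invertible in $\mathbb Z[[t]]$, the signatures agree. ∎

## B Proofs for Section 5

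### B.1 Proof of Theorem 3

We first state which walk counts can occur.

**Lemma 5.** *For every eventually periodic binary sequence $(r_k)_{k\ge0}$, there is a graph with $w_k\equiv2r_k\pmod4$ for all $k\ge0$.*

The powers of an integer matrix are eventually periodic modulo 4, so every signature lies in $\mathbb Z^2\oplus\mathcal P$. Given $r\in\mathcal P$, Lemma 5 with $r_0=r_1=0$ provides a graph of signature $(n,m,r)$ with $m$ even. Subtracting multiples of $\operatorname{sig}(2K_2)=(4,2,0)$ and $\operatorname{sig}(K_1)=(1,0,0)$ leaves $(0,0,r)$. These elements, together with $\operatorname{sig}(K_1)$ and $\operatorname{sig}(K_2)$, generate $\mathbb Z^2\oplus\mathcal P$.

Each function $\varphi\circ\operatorname{sig}$ is additive, and it is shared by Theorem 1. It determines $\varphi$, because the signatures generate the group.

Conversely, let $f$ be additive and shared. Every element of $\mathbb Z^2\oplus\mathcal P$ has the form $\operatorname{sig}(G)-\operatorname{sig}(H)$, and we set
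$$\varphi\big(\operatorname{sig}(G)-\operatorname{sig}(H)\big)=f(G)-f(H).$$
If the same element equals $\operatorname{sig}(G')-\operatorname{sig}(H')$, then $G\sqcup H'$ and $G'\sqcup H$ have the same signature. By Corollary 1, $G\sqcup H'\sqcup K\approx G'\sqcup H\sqcup K$ for some $K$. Applying $f$ and cancelling $f(K)$ shows that $\varphi$ is well defined. It is a homomorphism by additivity, and $f=\varphi\circ\operatorname{sig}$. ∎

#### B.1.1 Proof of Lemma 5

The sequence of pairs $(r_{2k},r_{2k+1})$ is eventually periodic, so it can be read off from the orbit of a point under a self-map of a finite set $[d]$. Extending linearly gives a matrix $b\in\mathbb F_2^{d\times d}$, a nonzero vector $x$, and vectors $\alpha,\beta$ with
$$r_{2k}=\alpha^\top b^kx,\qquad r_{2k+1}=\beta^\top b^kx .$$
After a change of basis we may assume that $x=\mathbf 1$.

Take disjoint cells $T_1,\dots,T_d$ with $|T_i|=4+2\alpha_i$. Starting from the edgeless graph, toggle the following sets of edges.

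- For each ordered pair $i\ne j$ with $b_{ij}=1$, toggle a star joining one node of $T_j$ to all of $T_i$.
- For each $i$ with $b_{ii}=1$, toggle a perfect matching of $T_i$.
- For each $i$, toggle a triangle in $T_i$ if this is needed to make the number of edges in $T_i$ congruent to $\beta_i$ modulo 2.

All cells have even size. Hence the adjacency matrix $A$ satisfies $A\mathbf 1_{T_j}\equiv\sum_ib_{ij}\mathbf 1_{T_i}\pmod2$, and any two distinct cells are joined by an even number of edges.

It follows that $A^k\mathbf 1\equiv\mathbf 1_{U_k}\pmod2$, where $U_k$ is the union of the cells $T_i$ with $(b^k\mathbf 1)_i=1$. Modulo 4 we conclude that
$$w_{2k}\equiv|U_k|\equiv2\alpha^\top b^k\mathbf 1\equiv2r_{2k},\qquad w_{2k+1}\equiv\mathbf 1_{U_k}^\top A\mathbf 1_{U_k}\equiv2\beta^\top b^k\mathbf 1\equiv2r_{2k+1}.\qquad∎$$
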